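\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\m}{\operatorname{m}}
\newcommand{\one}{\mathbf{1}}

\title{The Spike Complexity of Sparse Coding:\\
An Optimal Network and a Lower Bound for All Neuron Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The case for solving sparse coding with a spiking neural network rests on the belief that few
spikes are needed. How few? We determine the worst-case answer in high dimension, up to a constant
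factor. To solve a non-negative LASSO problem with $N$ unit-norm atoms and a solution of norm at
most $R$ to accuracy $\epsilon$, $\Theta(NR/\sqrt\epsilon)$ spikes are necessary and sufficient.
We also determine how this number depends on the smallest eigenvalue of the Gram matrix. The upper
bound is attained by an explicit network with $\pm1$ spikes. The lower bound holds for every neuron
model, even if each neuron has unlimited computing power, observes all spikes, and packs $N^{1/4}$
bits into the timing and amplitude of each of its own. In the worst case, therefore, precise spike
timing saves no more than a constant factor.
\end{abstract}

\section{Introduction}

A spiking neural network (SNN) communicates only when a neuron fires. The number of spikes that it
needs for a problem is thus a basic measure of cost, much as the number of gradient evaluations is
for a conventional solver. For gradient evaluations there is a classical theory of optimal
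methods~\cite{NY}. A corresponding theory for spikes faces a special difficulty. A spike looks like
one bit, but its timing can carry many, and even the silence of a neuron is informative.

This paper develops such a theory for sparse coding. Tang, Lin and Davies~\cite{TLD} proved, under
an assumption on inter-spike intervals, that the firing rates of the spiking locally competitive
algorithm (S-LCA)~\cite{Rozell,Shapero} converge to the solution of a non-negative LASSO problem.
Their simulations converged faster than FISTA~\cite{FISTA} at modest accuracy, which they attributed
to a small number of well-timed spikes. They asked how many spikes the network uses, and left the
question without a theoretical answer. Chou, Chung and Lu~\cite{CCL} later bounded the convergence
time of a related rate-coded network, and asked whether spike timing can solve optimization
problems more efficiently.

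We address both questions by finding the smallest number of spikes that \emph{any} network can
guarantee. Section~\ref{sec:upper} constructs a network that reaches accuracy $\epsilon$ with
$O(K)$ spikes per neuron on average, where
\begin{equation}\label{eq:K}
K=\frac{1}{\sqrt\ell}\,\log\Bigl(1+R\sqrt{\ell/\epsilon}\Bigr),
\qquad K=\frac{R}{\sqrt\epsilon}\quad\text{when }\ell=0 .
\end{equation}
Here $R$ bounds the norm of a solution and $\ell$ is a lower bound on the eigenvalues of the Gram
matrix. The largest eigenvalue, which governs FISTA, does not appear.

Section~\ref{sec:lower} contains the main result: no network can do better by more than a constant
factor. It places no restriction on the neurons' internal dynamics or on the neural code, and it
allows graded spikes and extremely fine timing. The proof shows that a solver must follow a random
orbit for about $K$ steps, and that a small fraction of the neurons can advance it by only a bounded
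number of steps, however much they say. Section~\ref{sec:discussion} discusses related work and the
limits of the result. The appendices complete the proofs.

\section{Sparse Coding by an Accelerated Spiking Network}\label{sec:upper}

Let $\Phi=[\phi_1,\dots,\phi_N]$ be a dictionary of unit-norm atoms, $s$ a signal and
$\lambda\ge0$. Following~\cite{TLD}, we consider the constrained LASSO (CLASSO) problem
\[
E^*=\min_{a\ge0}E(a),\qquad E(a)=\tfrac12\|s-\Phi a\|^2+\lambda\one^Ta .
\]
Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ the Frobenius norm. The
synaptic weights $w_{ij}=\phi_i^T\phi_j$ are the entries of $G=\Phi^T\Phi$. For $0\le\ell\le1\le L$,
let $\cP(N,\ell,L,R)$ be the class of instances that satisfy $\ell I\preceq G\preceq LI$ and have a
minimizer $a^*$ with $\|a^*\|\le R$. The values $\ell=0$, $L=N$ admit every dictionary. A vector
$a\ge0$ is \emph{$\epsilon$-accurate} if $E(a)-E^*\le\epsilon$.

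Our network works in steps. Neuron $i$ holds a non-negative integer multiple $z_i$ of a quantum
$\theta$. The quantum follows a preset schedule and changes only by halving. In each step the neuron
computes a drive $d_i\ge-z_i$. Independently of the other neurons, it rounds $d_i/\theta$ up or down
to a random integer $\sigma_i$ with mean $d_i/\theta$. It then fires $|\sigma_i|$ spikes with the
sign of $\sigma_i$ and adds $\theta\sigma_i$ to $z_i$. We call this \emph{firing with drive $d$}. It
keeps $z\ge0$, and
\begin{equation}\label{eq:fire}
\Ex\|\sigma\|_1=\|d\|_1/\theta,\qquad
v:=\sum_i\operatorname{Var}(\theta\sigma_i)\le\min\{\theta\|d\|_1,\;N\theta^2/4\}.
\end{equation}

The network starts at $z=0$ with a \emph{coarse phase}. Put $h=1/(L+5)$. For
$j=\lceil\log_2L\rceil,\dots,1,0$, it sets $\theta=2^jR/\sqrt N$ and takes $\lceil80/h\rceil$ steps
with drive
\begin{equation}\label{eq:coarse}
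d_i=\max\bigl\{-z_i,\;-h\operatorname{sign}(g_i)\,(|g_i|-4\theta)_+\bigr\},
\qquad g=\nabla E(z)+5z .
\end{equation}
One or more \emph{accelerated phases} follow. Each begins with $x_0=z_0$ and $A_0=1$. In step $t$ it
sets $\alpha_t=\sqrt{A_t}/(2L)$, $A_{t+1}=A_t+\alpha_t$ and
\begin{equation}\label{eq:acc}
y_t=\frac{A_tx_t+\alpha_tz_t}{A_{t+1}},\qquad
d_t=\bigl(z_t-\alpha_t\nabla E(y_t)\bigr)_+-z_t,\qquad
x_{t+1}=y_t+\frac{L\alpha_t}{A_{t+1}}(z_{t+1}-z_t),
\end{equation}
where $z_{t+1}$ results from firing with drive $d_t$. The output is the last $x_t$.
Appendix~\ref{app:upper} gives the lengths and quanta of these phases.

The vectors $x$, $y$ and $z$ are linear filters of the spike trains, with the same coefficients for
all neurons. Neuron $i$ therefore obtains $(Gy)_i$ and $(Gz)_i$, and with them its component of the
gradient, by filtering its summed synaptic input $\sum_jw_{ij}\sigma_j$. These filters play the role
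of the soma current in S-LCA. The recursion~\eqref{eq:acc} is modelled on accelerated coordinate
descent~\cite{Nesterov,LeeSidford}, in the form of Fercoq and Richt\'arik~\cite{APPROX}, with unbiased
rounding as in~\cite{QSGD} taking the place of coordinate sampling.

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le R^2$. On every instance in $\cP(N,\ell,L,R)$, the network outputs $\hat a\ge0$
with $\Ex E(\hat a)-E^*\le\epsilon$. It takes $O(L(K+\log 2L))$ steps and fires $O(NK)$ spikes in
expectation. The implied constants are absolute.
\end{theorem}

For comparison, the guarantee for FISTA with restarts is $O(\sqrt L\,K)$ iterations, each of which
transmits up to $N$ real numbers.

\section{Sparse Coding by an Arbitrary Spiking Network}\label{sec:lower}

For the lower bound we give the network far more power than Theorem~\ref{thm:upper} uses. Time
consists of $T$ ticks, and a spike carries a payload from a finite set $\Sigma$. We call
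$B=\log_2(T|\Sigma|)$ the \emph{resolution}. The \emph{data} of neuron $i$ are $s$, $\lambda$,
$\phi_i$ and all its weights $(w_{ij})_j$. At each tick the neuron decides whether to fire, and with
what payload. Its decision is an arbitrary measurable function of its data, of a shared random seed,
and of the times, senders and payloads of all spikes at earlier ticks. At the end it outputs
$\hat a_i$, computed from the same information. The network \emph{solves a class to accuracy
$\epsilon$ with $S$ spikes} if on each instance, with probability at least $1/2$, it fires at most $S$
spikes and $\hat a$ is $\epsilon$-accurate.

This model includes the time-stepped S-LCA of~\cite{TLD}, as well as networks with leaks, delays,
adaptation, latency codes or graded spikes. Some bound on $B$ is unavoidable: if a spike could carry
all of a neuron's data, one spike per neuron would suffice.

\begin{theorem}\label{thm:lower}
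There are absolute constants $c,C>0$ such that the following holds for every $\lambda\ge0$. Let
$0\le\ell\le c$, $0<\epsilon\le cR^2$ and $N\ge(R^2/\epsilon)^C$. If a network of resolution
$B\le N^{1/4}$ solves $\cP(N,\ell,4,R)$ to accuracy $\epsilon$ with $S$ spikes, then
\[
S\ge c\,NK .
\]
The same bound holds for the class of purely inhibitory instances, those in $\cP(N,\ell,N,R)$ with
all $w_{ij}\ge0$.
\end{theorem}

By Markov's inequality, the network of Theorem~\ref{thm:upper} run with $\epsilon/4$ solves its class
with $S=O(NK)$ spikes. If each step is allotted $S$ ticks, its resolution is $O(\log N)$. Hence, in the
range of Theorem~\ref{thm:lower}, \emph{the optimal number of spikes is $\Theta(NK)$ for every $L$
between $4$ and $N$, and for every resolution between a constant times $\log N$ and $N^{1/4}$.}

Theorem~\ref{thm:lower} cannot be proved by counting bits. All the spikes of Theorem~\ref{thm:upper}
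can be written down in $O(NK\log N)$ bits. A lower bound on bits, divided by $N^{1/4}$, would therefore
not give even one spike per neuron. Counting rounds does not work either, since every spike may be a
response to the previous one.

We derive the theorem from a statement about two random matrices. Let $U,V$ be independent and Haar
distributed on the orthogonal group $O(n)$. A \emph{line} of a matrix is one of its rows or columns.
Fix a unit vector $e_1\in\R^n$ and a number $\tau>1$, and put $\rho=1-1/\tau$. On
$\R^n\oplus\R^n$ define
\begin{equation}\label{eq:orbit}
H(p,q)=(Uq,Vp),\qquad h_k=H^k(e_1,0),\qquad x=\sum_{k\ge0}\rho^kh_k .
\end{equation}
A \emph{line network} is a network as above whose neurons are divided into two \emph{sides}. The data
of each neuron on the $U$ side are a function of one fixed line of $U$, and likewise for the $V$ side.
Its output is a vector $\hat x$ whose first half is a function of $V$, the seed and the spikes, and
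whose second half is a function of $U$, the seed and the spikes.

\begin{proposition}\label{prop:core}
There are absolute constants $c_0,C_0>0$ such that the following holds. Let $\tau\ge C_0$,
$0<\xi\le1/C_0$, $P=\tau/\xi$ and $n\ge P^{C_0}$. Then $\|x\|^2\le\tau$ with probability at least
$1-P^{-5}$. Moreover, consider any line network with $B+\log_2N\le3n^{1/4}$. The probability that it
fires at most $c_0n\tau\log(1/\xi)$ spikes and achieves $\|\hat x-x\|\le\xi\sqrt\tau$ is at most
$P^{-5}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $n=\lfloor N/8\rfloor$ and $\ell'=\max\{\ell,16C_0^2\epsilon/R^2\}$. Define $\gamma\in(0,1)$,
$\tau$ and $\xi$ by
\[
\frac{(1-\gamma)^2}{1+\gamma^2}=\ell',\qquad \tau=\frac1{1-\gamma^2},\qquad
\xi^2=\frac{16\epsilon}{\ell'R^2}.
\]
Then $\rho=\gamma^2$ and $1/3\le\tau\sqrt{\ell'}\le1$, so $P\le R/\sqrt\epsilon$. The hypotheses of
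Proposition~\ref{prop:core} hold if $c$ is small and $C$ is large. For either value of $\ell'$, the
quantity $\tau\log(1/\xi)$ is at least a constant times $K$. Rescaling $s$, $\lambda$, $R$ and
$\sqrt\epsilon$ together, we may assume that $R^2=2\tau$.

Let $\Gamma(y_1,y_2,y_3,y_4)=(y_4,Vy_1,y_2,Uy_3)$. This is an orthogonal map of $\R^{4n}$ with zero
diagonal. For $a=(a^+,a^-)\in\R^{8n}$ write $y=a^+-a^-$, and define the dictionary by
\[
\Phi a=(1+\gamma^2)^{-1/2}\bigl(\sqrt\gamma\,(I-\Gamma)y,\;(1-\gamma)a\bigr).
\]
Its atoms have unit norm, and $\ell'I\preceq G\preceq4I$. Any remaining neurons receive orthonormal
atoms, orthogonal to the other atoms and to the signal. Let $f=(e_1,0,0,0)$ and
$g=(I-\gamma\Gamma)^Tf=(e_1,0,0,-\gamma e_1)$. Choose $s$ in the second block of coordinates so that
$\Phi^Ts=\lambda\one+(g,-g)/(1+\gamma^2)$. This signal does not depend on $U$ or $V$. Expanding the
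square gives
\begin{equation}\label{eq:hard}
E(a)=\frac{\|(I-\gamma\Gamma)y-f\|^2}{2(1+\gamma^2)}+\ell'\langle a^+,a^-\rangle+\text{const}.
\end{equation}
So $a^*$ consists of the positive and negative parts of $y^*=(I-\gamma\Gamma)^{-1}f$. We have
$(y_1^*,y_3^*)=x$ and $\|a^*\|^2=(1+\gamma^2)\|x\|^2$. The instance therefore lies in
$\cP(N,\ell,4,R)$ whenever $\|x\|^2\le\tau$.

The data of a neuron belonging to $y_1$ or $y_2$ depend only on one column or one row of $V$,
respectively. The same is true of $y_3$, $y_4$ and $U$. With $\hat x=(\hat y_1,\hat y_3)$ we thus have
a line network. If $\hat a$ is $2\epsilon$-accurate, strong convexity gives
\[
\|\hat x-x\|^2\le2\|\hat a-a^*\|^2\le8\epsilon/\ell'=\xi^2\tau .
\]
A solver achieves this with at most $S$ spikes with probability at least $1/3$.
Proposition~\ref{prop:core} now gives the first claim.

For the second claim, replace $\phi_i$ by $(\phi_i,1)/\sqrt2$, $s$ by $(s,\mu)/\sqrt2$ and $\lambda$ by
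$\lambda/2$. The new weights $(1+w_{ij})/2$ are non-negative, and the new objective is
$E'(a)=\frac12E(a)+\frac14(\one^Ta-\mu)^2$. Assume $\|a^*\|\le R$, and let $\mu$ be $\|a^*\|_1$ rounded up
to a multiple of $\sqrt{8n}\,P^{-3}$. It takes at most $P^4$ values. Adding a common amount, at most
$P^{-3}/\sqrt{8n}$, to the $8n$ coordinates of $a^*$ gives a point $a^\circ$ with $\one^Ta^\circ=\mu$.
By~\eqref{eq:hard}, $E(a^\circ)-E^*\le\ell'(RP^{-3}+P^{-6})\le\epsilon$. Every point that is
$\epsilon/2$-accurate for $E'$ is therefore $2\epsilon$-accurate for $E$. In particular the minimizer
of $E'$ has norm at most $2R$, so the new instance lies in $\cP(N,\ell/2,N,2R)$.

Suppose a network solves these instances to accuracy $\epsilon/2$. Then, for some fixed value of $\mu$,
it is a line network that succeeds with probability at least $P^{-4}/3>P^{-5}$, and
Proposition~\ref{prop:core} applies again. The factors of two in $\ell$, $R$ and $\epsilon$ affect only
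the constants.
\end{proof}

Two variants follow from the same proof. When $\ell=0$, repeating every atom twice makes the hard
dictionary overcomplete, with $L\le8$. Also, $a^*$ has at most $4n$ non-zero entries, and any number of
inert atoms can be appended as long as $B+\log_2N\le3n^{1/4}$. So in the worst case even a very sparse
solution costs $\Omega(K)$ spikes for each non-zero coefficient.

The proof of Proposition~\ref{prop:core} follows an observer who sees the spikes, together with some
side information that keeps the conditional laws of $U$ and $V$ concentrated. Let $\bar H$ be the
observer's conditional mean of $H$. There are three steps.
\begin{itemize}
\item In every direction that the observer can name, $h_k$ is close to $\bar H^kh_0$
(Appendix~\ref{app:partitions}). So $\|\bar H^kh_0\|$ measures how much of $h_k$ is known.
\item For a small constant $\delta$, any $\delta n$ consecutive spikes change $\bar H$ by a matrix whose
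fourth power is small (Appendix~\ref{app:volley}). Only this step uses the fact that a neuron knows a
single line.
\item Such a change advances the known part of the orbit by a bounded distance
(Appendix~\ref{app:speed}). Approximating $x$ requires a distance of order $\tau\log(1/\xi)$.
\end{itemize}

\section{Discussion}\label{sec:discussion}

Earlier analyses of spiking solvers concern particular networks and their firing
rates~\cite{Hu,Barrett,TLD,CCL,Du}. We know of no earlier matching bounds on the number of spikes
over all neuron models. The two theorems also locate the advantage that spiking can offer. On coherent
dictionaries, where $L$ is large, Theorem~\ref{thm:upper} improves on FISTA's guaranteed number of
messages by the factor $\sqrt L$, as accelerated coordinate descent does, and it replaces real numbers
by signs. When $L$ is bounded, no network improves on FISTA's worst-case number of messages by more
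than a constant factor.

The closest lower bounds come from optimization and numerical linear algebra. For bounded $L$, $K$ is
the classical iteration complexity~\cite{NY}. For randomized matrix-vector algorithms, lower bounds of
this kind were proved up to logarithms in~\cite{BHSW}, and sharply in~\cite{DEM,Shamir}. Those results
count whole matrix-vector products. They do not say how many coordinates must take part in each, and
in their model the individual weights cannot be read. Lower bounds for coordinate methods~\cite{HFY}
and for rounds of distributed methods~\cite{AS,CLZ} restrict the iterates to certain linear spans,
which excludes timing codes. Unrestricted lower bounds on communication~\cite{TL,VWW,AK,GLPSWY} count
bits, and we saw that this cannot yield Theorem~\ref{thm:lower}. Among the tools used below,
Lemma~\ref{lem:settle} is in the spirit of density-restoring partitions~\cite{GPW} and of low-entropy
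decompositions of measures~\cite{RT,Eldan}.

The result has limits. The exponent $C$ produced by the proof is large, so the lower bound is
asymptotic. It concerns the worst case, and does not rule out much smaller spike counts on natural
images such as those in~\cite{TLD}. Our inhibitory instances have non-negative weights, but their atoms
have entries of both signs. Finally, if the solution is promised to have $k\ll N$ non-zero entries, our
bounds are $\Omega(kK)$ and $O(NK)$. We do not know whether $kK$ spikes, up to logarithms, suffice for
every dictionary.

\appendix

\section{Spike Count of the Accelerated Network}\label{app:upper}

This appendix proves Theorem~\ref{thm:upper}. In one-step inequalities, expectations are conditional on
the past.

\paragraph{The coarse phase.}
Let $W=E(z)-E^*+\frac52\|z\|^2$. The drive~\eqref{eq:coarse} minimizes
\[
q(d)=g^Td+\frac{\|d\|^2}{2h}+4\theta\|d\|_1\quad\text{subject to } z+d\ge0 .
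\]
The Hessian of $W$ has norm at most $1/h$ and diagonal entries $6$. By~\eqref{eq:fire}, the next value
$W'$ satisfies $\Ex W'\le W+q(d)-\theta\|d\|_1$. We compare $d$ with the feasible point
$\frac h4(a^*-z)$. We use convexity, the bound $\theta\sqrt N\ge R$, and the inequality
$\theta\|z\|_1\le\|z\|^2$, which holds because $z/\theta$ is an integer vector:
\begin{align*}
\tfrac4h\,q(d)&\le-(E(z)-E^*)+5z^T(a^*-z)+\tfrac18\|a^*-z\|^2+4\|z\|^2+4\theta\sqrt NR\\
&\le-(E(z)-E^*)-\tfrac14\|z\|^2+13R^2+4\theta\sqrt NR\;\le\;-W/10+17\theta\sqrt NR .
\end{align*}
Therefore
\begin{equation}\label{eq:W}
\Ex W'+\theta\|d\|_1\le\Bigl(1-\frac h{40}\Bigr)W+\frac h{40}\cdot170\,\theta\sqrt NR .
\end{equation}
If $\Ex W\le680\,\theta\sqrt NR$ when a value of $\theta$ is first used, then
$\Ex W\le340\,\theta\sqrt NR$ after $\lceil80/h\rceil$ steps. This is the same hypothesis for
$\theta/2$. It holds initially, because $\nabla E(a^*)^Ta^*=0$ gives
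$E(0)-E^*=\frac12\|\Phi a^*\|^2\le LR^2/2$. Summing~\eqref{eq:W} shows that the expected number of spikes
at quantum $\theta$ is $O(\sqrt NR/\theta)=O(2^{-j}N)$. The coarse phase thus uses $O(N)$ spikes and
$O(L\log2L)$ steps, and ends with $\Ex W\le340R^2$.

\paragraph{An accelerated phase.}
We first check that $x_t\ge0$. With $p_t=A_tx_t-(L-1)\alpha_tz_t$, we have
\[
A_{t+1}x_{t+1}=p_t+L\alpha_tz_{t+1},\qquad
p_{t+1}=p_t+\bigl(L\alpha_t-(L-1)\alpha_{t+1}\bigr)z_{t+1}.
\]
Since $p_0\ge0$ and $\alpha_{t+1}\le(1+1/L)\alpha_t$, all $p_t$ and $x_t$ are non-negative.

Let $\Psi_t=A_t(E(x_t)-E^*)+\frac12\|z_t-a^*\|^2$ and $g=\nabla E(y_t)$. Because $G$ has unit diagonal
and $L^2\alpha_t^2\le A_{t+1}/4$,
\[
A_{t+1}\Ex E(x_{t+1})\le A_{t+1}E(y_t)+L\alpha_tg^Td_t+\tfrac18\bigl(L\|d_t\|^2+v\bigr).
\]
Convexity gives $A_{t+1}(E(y_t)-E^*)\le A_t(E(x_t)-E^*)+\alpha_tg^T(z_t-a^*)$. The point $z_t+d_t$ is
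the projection of $z_t-\alpha_tg$ onto the non-negative orthant, so
\[
\alpha_tg^Td_t\le-\|d_t\|^2,\qquad
2\alpha_tg^T(z_t+d_t-a^*)\le\|z_t-a^*\|^2-\|z_t+d_t-a^*\|^2-\|d_t\|^2 .
\]
Also $\Ex\|z_{t+1}-a^*\|^2=\|z_t+d_t-a^*\|^2+v$. Combining these facts with
$v\le\theta\sqrt N\|d_t\|\le\frac L5\|d_t\|^2+\frac{5}{4L}N\theta^2$, we obtain
\begin{equation}\label{eq:Psi}
\Ex\Psi_{t+1}-\Psi_t\le-\bigl(\tfrac78L-\tfrac12\bigr)\|d_t\|^2+\tfrac58v
\le-\tfrac L4\|d_t\|^2+N\theta^2/L .
\end{equation}
Run the phase for $t_*=\lceil5Lk\rceil$ steps, where $k\ge1$. Since
$\sqrt{A_{t+1}}-\sqrt{A_t}\ge1/(5L)$, we have $A_{t_*}\ge k^2$. Suppose that
\begin{equation}\label{eq:inv}
\Ex\Psi_0\le\psi,\qquad \psi/1364\le N\theta^2k\le\psi .
\end{equation}
Summing~\eqref{eq:Psi} gives $\Ex\Psi_{t_*}\le7\psi$ and $\sum_t\Ex\|d_t\|^2\le28\psi/L$. The expected
objective gap at the end is at most $7\psi/k^2$. By Cauchy--Schwarz, the expected number of spikes is
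at most $\sqrt{28Nt_*\psi/L}\,/\theta=O(Nk)$.

\paragraph{The schedule.}
After the coarse phase, halve $\theta$ until $N\theta^2k\le R^2$. Since $\Psi_0\le W+R^2$,
condition~\eqref{eq:inv} holds with $\psi=341R^2$. If $\ell R^2\le\epsilon$, one phase with
$k=50R/\sqrt\epsilon=O(K)$ suffices.

Otherwise take $k=10/\sqrt\ell$ and repeat the phase. Between phases, halve $\theta$, fire with drive
$x_{t_*}-z_{t_*}$, and take the resulting $z$ as both $z_0$ and $x_0$. By strong convexity
and~\eqref{eq:fire}, the new $\Ex\Psi_0$ is at most $(1+1/\ell)\,7\psi/k^2+\psi/16\le\psi/4$. So
\eqref{eq:inv} holds again with $\psi/4$. Since $\Ex\|x_{t_*}-z_{t_*}\|^2=O(\psi)$, the extra step costs
$O(N\sqrt k)$ spikes. After $O(1+\log(\ell R^2/\epsilon))$ phases the expected gap is at most $\epsilon$.
These phases use $O(NK)$ spikes and $O(LK)$ steps in total. \qed

\section{Conditional Means and Settled Partitions}\label{app:partitions}

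The remaining appendices prove Proposition~\ref{prop:core} and use its notation. A quantity is
\emph{negligible} if it is at most $P^{O(1)}n^{-1/8}$, with an absolute constant in the exponent. The
constant $C_0$ is chosen last. It makes $P$ large, and it makes each negligible quantity below at most
$P^{-50}$. Null sets are ignored.

For a set $\cA\subset O(n)$ of positive Haar measure $\Pr(\cA)$, let $\m(\cA)$ be the mean of the
matrices in $\cA$. The first lemma uses a standard comparison with Gaussian matrices~\cite{MP}.

\begin{lemma}\label{lem:mean}
We have $\|\m(\cA)\|_F^2\le\frac6n\log\frac1{\Pr(\cA)}$. If $\Lambda$ denotes the values of $d\le n/2$
fixed lines of $V$, then
\[
\bigl\|\Ex[V\mid\Lambda,\,V\in\cA]\bigr\|_F^2\le d+\frac{12}n\log\frac1{\Pr(\cA\mid\Lambda)} .
\]
\end{lemma}

\begin{proof}
A standard Gaussian matrix can be written as $VY$, with $Y\succeq0$ independent of $V$ and
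$\Ex Y=\alpha I$. Since $\Ex\operatorname{tr}Y^2=n^2$ and $\Ex\operatorname{tr}Y^4\le3n^3$, H\"older's
inequality gives $\alpha^2\ge n/3$. By Jensen's inequality,
$\Ex e^{\langle Q,V\rangle}\le e^{3\|Q\|_F^2/(2n)}$ for every matrix $Q$. The left side is at least
$\Pr(\cA)e^{\langle Q,\m(\cA)\rangle}$. Taking $Q=\frac n3\m(\cA)$ proves the first claim.

Exposing a line reveals the image or the preimage of one vector. Given $\Lambda$, the map $V$ is
therefore known on a subspace of dimension at most $d$. It is a Haar isometry from the orthogonal
complement of that subspace onto the orthogonal complement of its image. Apply the first claim there,
in dimension at least $n/2$.
\end{proof}

Call $\cA$ \emph{$\beta$-settled} if every $\cE\subset\cA$ of positive measure satisfies
\begin{equation}\label{eq:settled}
\beta\,\|\m(\cE)-\m(\cA)\|_F^2\le1+\log\frac1{\Pr(\cE\mid\cA)} .
\end{equation}
Let $X$ be uniform on such a set, and let $\|Q\|_F=1$ and $t>0$. Applying~\eqref{eq:settled} to the
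event on the left below gives
\begin{equation}\label{eq:tail}
\Pr\bigl(\langle Q,X-\m(\cA)\rangle\ge t\bigr)\le e^{1-\beta t^2}.
\end{equation}
So $\langle Q,X\rangle$ has variance at most $6/\beta$. Summing over rows, we find for every fixed
matrix $Q$ and vector $b$ that
\begin{equation}\label{eq:var}
\Ex\|Q(X-\m(\cA))b\|^2\le\frac6\beta\|Q\|_F^2\|b\|^2 .
\end{equation}
We say \emph{weakly settled} for $\beta=\sqrt n$ and \emph{strongly settled} for $\beta=n/24$. By
Lemma~\ref{lem:mean}, $O(n)$ is strongly settled.

\begin{lemma}\label{lem:settle}
Every $\cA$ has a countable partition into $\beta$-settled sets whose entropy is at most
$\beta\bigl(\Ex\|\m(\cC)\|_F^2-\|\m(\cA)\|_F^2\bigr)$. Here $\cC$ is the cell of a uniform point of $\cA$.
\end{lemma}

\begin{proof}
Whenever a cell $\cC$ has a subset $\cE$ of relative measure $p$ that violates~\eqref{eq:settled}, split
it into $\cE$ and $\cC\setminus\cE$. Conditionally on $\cC$, the split adds at most $p(1+\log(1/p))$ to
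the entropy. It adds at least
\[
p\,\|\m(\cE)-\m(\cC)\|_F^2>p\bigl(1+\log(1/p)\bigr)/\beta
\]
to the expected squared norm of the mean. Means have squared norm at most $n$, so a violation forces
$p\ge e^{-4\beta n}$. Each split therefore gains a fixed positive amount, and the expected number of
splits undergone by a random point is finite. The process thus stops almost everywhere. Summing over
the splits gives the entropy bound.
\end{proof}

We use partitions of $O(n)\times O(n)$ into rectangles $\cA\times\cB$, and identify them with the
$\sigma$-fields they generate. Each is built from the trivial partition by finitely many operations of
two kinds, and each operation acts on one side. An \emph{announcement} splits that side's factor of
every rectangle into at most $q$ sets, at a \emph{cost} of $\log q$. A weak or strong \emph{settling}
splits that factor by Lemma~\ref{lem:settle}, at no cost.

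For such a partition $\cF$, write $\bar U,\bar V,\bar H$ for the conditional means given $\cF$. They
are contractions. Given $\cF$, the matrices $U$ and $V$ are independent, so an operation on one side
leaves the other side's conditional law unchanged. Suppose the total cost is $\chi$. Refinement never
decreases $\Ex\|\bar H\|_F^2$, so Lemma~\ref{lem:settle} gives
$\Ent(\cF)\le \chi+\frac n{24}\Ex\|\bar H\|_F^2$. Lemma~\ref{lem:mean} gives
$\Ex\|\bar H\|_F^2\le\frac6n\Ent(\cF)$. Hence
\begin{equation}\label{eq:budget}
\Ent(\cF)\le\tfrac43\chi,\qquad \Ex\|\bar H\|_F^2\le8\chi/n .
\end{equation}
Call $\cF$ \emph{regular} if its cost is at most $P^2n^{5/4}$ and both factors of every rectangle are
weakly settled. A \emph{test matrix} for $\cF$ is an $\cF$-measurable matrix $Q$ with $\|Q\|\le1$ and
$\Ex\|Q\|_F^2\le8P^2n^{1/4}$. For regular $\cF$, examples are $\bar H$ and any $\cF$-measurable row
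vector of norm at most one.

\begin{lemma}\label{lem:powers}
Let $\cF$ be regular and let $Q$ be a test matrix. Let $b$ be $\cF$-measurable, of norm at most one,
and contained in a fixed summand of $\R^n\oplus\R^n$. Then $\Ex\|Q(H^k-\bar H^k)b\|$ is negligible,
uniformly for $k\le P^2$.
\end{lemma}

\begin{proof}
We have $H^k-\bar H^k=\sum_{l<k}H^l(H-\bar H)\bar H^{k-1-l}$, and each $\bar H^jb$ satisfies the
hypotheses on $b$. It thus suffices to bound $\Ex\|QH^l\zeta_0\|$ for $\zeta_0=(H-\bar H)b$ and
$l\le P^2$.

We let the two sides run the power iteration in public. Put $\cG_0=\cF$ and $b_0=b$. Given $\cG_t$ and
$b_t$, let
\[
\bar H_t=\Ex[H\mid\cG_t],\qquad \zeta_t=(H-\bar H_t)b_t .
\]
Within a rectangle of $\cG_t$, the vector $\zeta_t$ lies in one summand and depends on the matrix of
only one side. That side projects $\zeta_t$ onto the ball of radius $2$ in this summand. It announces
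the nearest point $b_{t+1}$ of a $(1/n)$-net of the ball, and then settles weakly. This defines
$\cG_{t+1}$. Each announcement costs at most $n\log5n$. By~\eqref{eq:var} and~\eqref{eq:budget}, both
$\Ex\|Q\zeta_t\|$ and $\Ex\|\bar H_t\zeta_t\|$ are negligible.

The matrix that acts on $b_{t+1}$ belongs to the other side, whose mean has not changed. Since the
projection of $\zeta_t$ is $\zeta_t$ times a scalar in $[0,1]$,
\[
\|\bar H_{t+1}b_{t+1}\|=\|\bar H_tb_{t+1}\|\le\|\bar H_t\zeta_t\|+1/n .
\]
The projection is non-expansive and fixes $H^t\zeta_0$, whose norm is at most $2$. Therefore
\[
\|\zeta_{t+1}-H^{t+1}\zeta_0\|\le\|b_{t+1}-H^t\zeta_0\|+\|\bar H_{t+1}b_{t+1}\|
\le\|\zeta_t-H^t\zeta_0\|+\|\bar H_t\zeta_t\|+2/n .
\]
Summing over $t<l$ shows that $\Ex\|\zeta_l-H^l\zeta_0\|$ is negligible. Hence so is
$\Ex\|QH^l\zeta_0\|$.
\end{proof}

\section{The Effect of a Short Volley of Spikes}\label{app:volley}

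Fix a line network and a value of its seed. List its spikes in order of tick, and by sender within a
tick. Given an initial part of this list, each neuron has a \emph{proposal}: the first later triple
(tick, own index, payload) that it would produce if no other spike intervened, or $\infty$ if there is
none. The next spike is the smallest proposal. The \emph{type} of a neuron is its map from lists to
proposals. There are finitely many types, and a neuron's type is a function of its line.

In a \emph{move}, each side announces the smallest proposal among its neurons. This determines the next
spike, if there is one, at a cost of $O(n^{1/4})$. Let $\delta>0$ be a small absolute constant, fixed in
the next proof. A \emph{volley} consists of $\lfloor\delta n\rfloor$ moves followed by a weak settling
of each side.

\begin{lemma}\label{lem:volley}
Let both factors of every rectangle of $\cF$ be strongly settled. Let $\cF'$ arise from $\cF$ by a
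volley, and suppose that $\cF'$ is regular. Put $\Delta=\bar H'-\bar H$, where primes denote means given
$\cF'$. Then $\|\Delta^4\|\le1/16$ except with negligible probability.
\end{lemma}

The norm of $\Delta$ itself need not be small. A few spikes may, for instance, supply a key that
decodes many earlier ones. The proof shows that the directions revealed about $V$ come from a short
list determined by $V$, and that $U-\bar U$ does not connect these directions to one another.

\begin{proof}
Put $\Delta_U=\bar U'-\bar U$ and $\Delta_V=\bar V'-\bar V$. Both have norm at most $2$, so
$\|\Delta^4\|\le2\|\Delta_V\Delta_U\Delta_V\|$. Let $\eta=10^{-3}$ and $\delta'=\delta\log(2e/\delta)$.
There are at most $e^{\delta'n}$ sets $D$ of at most $\delta n$ line positions of $V$. The \emph{types of
$D$} are the types of all neurons assigned to those lines. We work within a rectangle $\cA\times\cB$ of
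$\cF$.

\emph{Step 1: a partition of $\cB$ for each $D$.}
By~\eqref{eq:budget} and Markov's inequality, $\Pr(\cB)\ge e^{-\delta n^2}$ except with negligible
probability. Assume this, and let $\cR\subset\cB$ have $\Pr(\cR\mid\cB)\ge2^{-n}$. Split $\cR$ according
to the types of $D$, and settle each piece strongly. For $V$ uniform on $\cR$, let $\cC$ be its cell and
$\Lambda$ the values of its lines in $D$. The types are functions of $\Lambda$, so
Lemma~\ref{lem:settle} gives $\Ent(\cC\mid\Lambda)\le\frac n{24}\Ex\|\m(\cC)\|_F^2$. Jensen's inequality
gives $\Ex\log(1/\Pr(\cR\mid\Lambda))\le\log(1/\Pr(\cR))\le\delta n^2+n$. Since
$\Pr(\cC\mid\Lambda)=\Pr(\cR\mid\Lambda)\Pr(\cC\mid\Lambda,\cR)$, Lemma~\ref{lem:mean} and convexity
yield
\[
\Ex\|\m(\cC)\|_F^2\le\delta n+\frac{12}n\Bigl(\delta n^2+n+\frac n{24}\Ex\|\m(\cC)\|_F^2\Bigr).
\]
So $\Ex\|\m(\cC)\|_F^2\le27\delta n$. Call a cell \emph{good} if $\|\m(\cC)\|_F^2\le54\delta n$. The good
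cells cover at least half of $\cR$.

Start with $\cR=\cB$, keep the good cells, and repeat the construction on the union of the others. Stop
when the remainder has relative measure below $2^{-n}$, and split the remainder by types only. The result
is a partition of $\cB$ on whose cells the types of $D$ are constant. Its good cells are strongly
settled. Define
\[
X_D(V)=\m(\text{the cell of }V)-\bar V .
\]
Then $\|X_D\|\le2$. Lemma~\ref{lem:mean} gives $\|\bar V\|_F^2\le6\delta n$, so
$\|X_D\|_F^2\le120\delta n$ on good cells. Except with probability $e^{\delta'n}2^{-n}$, the cell of $V$
is good for every $D$ at once. In the exceptional rectangles with $\Pr(\cB)<e^{-\delta n^2}$, we treat
all of $\cB$ as remainder.

\emph{Step 2: $U-\bar U$ is small between the directions of $X_D$.}
Condition also on $V$. Then $U$ is uniform on the strongly settled set $\cA$. For a good cell, write
$X_D$ as a matrix of rank $r\le120\delta n/\eta^2$ plus a matrix of norm at most $\eta$, by truncating
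its singular values. Take $1/4$-nets, of size at most $9^r$, of the unit spheres in the row space and the
column space of the first part. Apply~\eqref{eq:tail} with $t=\eta$ to every pair of net points and every
$D$. The probability of any failure is at most
\[
e^{\delta'n}\,9^{240\delta n/\eta^2}\,e^{1-n\eta^2/24},
\]
which is exponentially small in $n$ if $\delta$ is small enough. Otherwise the compression of $U-\bar U$
between the two spaces has norm at most $2\eta$, and so
\begin{equation}\label{eq:XUX}
\|X_D(U-\bar U)X_D\|\le16\eta\quad\text{for every $D$ whose cell is good.}
\end{equation}

\emph{Step 3: the volley reveals little beyond $X_D$.}
From now on, $D$ is the set of lines of the neurons whose proposals the $V$ side announced in the volley.
Let $\cC$ be the cell of $V$ in the partition for this $D$, and let $X=X_D(V)$. Number the cells of the
volley's weak settling of $V$ in order of decreasing measure, and let $\iota$ be the number of the cell
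containing $V$. A cell numbered $\iota$ has relative measure at most $1/\iota$. So
Lemma~\ref{lem:settle} and~\eqref{eq:budget} give $\Ex\log\iota\le8P^2n^{3/4}$, and
$\iota\le e^{\delta'n}$ except with negligible probability.

Let $\cG$ be generated by $\cF$, $U$, $D$, $\iota$ and $\cC$. We claim that $\cF'\subset\cG$. In each
move, the smallest proposal on the $V$ side is also the smallest among the neurons assigned to $D$, and
$\cC$ determines the types of those neurons. The proposals on the other side are determined by $U$. So
the moves can be reconstructed one after another. The outcomes of the two settlings are then given by $U$
and $\iota$.

Put $Y=\Ex[V\mid\cG]-\bar V$, so that $\Ex[Y\mid\cF']=\Delta_V$. Given $\cG$, the matrix $V$ is uniform
on the subset of $\cC$ that produces the observed pair $(D,\iota)$ with the given $U$. There are at most
$e^{2\delta'n}$ pairs with $\iota\le e^{\delta'n}$. For fixed $U$ and a fixed pair, the subsets whose
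relative measure in their cell is below $e^{-3\delta'n}$ have total probability at most
$e^{-3\delta'n}$. Except with negligible probability, then, $\cC$ is good and the subset has relative
measure at least $e^{-3\delta'n}$. In that case~\eqref{eq:settled} gives, for small enough $\delta$,
\begin{equation}\label{eq:XY}
\|X-Y\|_F^2\le\frac{24}n(1+3\delta'n)\le\eta^2 .
\end{equation}

\emph{Step 4: averaging.}
Let $\cE$ be the event that \eqref{eq:XY} fails or that the bound in~\eqref{eq:XUX} fails for $X$. Its
probability is negligible. Given $\cF'$, the set $D$ is known, so $X$ is a function of $V$ and is
independent of $U$. Hence $\Ex[X\Delta_UX\mid\cF']=\Ex[X(U-\bar U)X\mid\cF']$. Since
$\|Y\Delta_UY-X\Delta_UX\|\le\min\{8\|X-Y\|,16\}$, it follows that
\[
\bigl\|\Ex[Y\Delta_UY\mid\cF']\bigr\|\le24\eta+24\Pr(\cE\mid\cF').
\]
Let $Y^\circ=Y-\Delta_V=\Ex[V-\bar V'\mid\cG]$. Then $\|Y^\circ\|\le2$ and
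\[
\Ex[Y\Delta_UY\mid\cF']=\Delta_V\Delta_U\Delta_V+\Ex[Y^\circ\Delta_UY^\circ\mid\cF'].
\]
For every unit vector $b$, Jensen's inequality and~\eqref{eq:var} give
$\Ex[\|\Delta_UY^\circ b\|^2\mid\cF']\le6n^{-1/2}\|\Delta_U\|_F^2$. Altogether,
\[
\|\Delta_V\Delta_U\Delta_V\|\le24\eta+24\Pr(\cE\mid\cF')+5n^{-1/4}\|\Delta_U\|_F .
\]
The last two terms have negligible expectation, and $24\eta<1/32$. Markov's inequality completes the
proof.
\end{proof}

\section{The Speed of Progress Along the Orbit}\label{app:speed}

For a partition $\cF$, put
\[
u_k=\bar H^kh_0,\qquad F(k)=\Ex\|u_k\|^2 .
\]
Then $F(0)=1$, and $F$ is non-increasing in $k$. The next lemma says that $F$ can grow only just beyond
the places where it drops.

\begin{lemma}\label{lem:step}
Let $\cF\subset\cF'$ be regular. Suppose that $\Delta=\bar H'-\bar H$ satisfies $\|\Delta^4\|\le1/16$
except with negligible probability. Then there is a negligible $\nu$ such that, for all $k\le P^2$,
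\[
F'(k)\le F(k)+2^{14}\sum_{i<k}2^{-(k-1-i)}\bigl(F(i)-F(i+1)\bigr)+\nu .
\]
\end{lemma}

\begin{proof}
Let $Q$ and $b$ satisfy the hypotheses of Lemma~\ref{lem:powers} for $\cF$. They also satisfy them for
$\cF'$. Applying the lemma to both partitions shows that
\begin{equation}\label{eq:both}
\Ex\|Q(\bar H'^{\,l}-\bar H^l)b\|\quad\text{is negligible for }l\le P^2 .
\end{equation}
With $Q=u_k^T$ and $b=h_0$, this shows that $F'(k)-F(k)$ equals $\Ex\|u_k'-u_k\|^2$ up to a negligible
error.

Put $y_{i,l}=\bar H'^{\,l}\Delta u_i$, so that $u_k'-u_k=\sum_{i<k}y_{i,k-1-i}$. We have
\[
y_{i,l}=(\bar H'^{\,l+1}-\bar H^{l+1})u_i-(\bar H'^{\,l}-\bar H^l)u_{i+1},
\]
so~\eqref{eq:both} with $Q=\bar H$ shows that $\Ex\|\bar Hy_{i,l}\|$ is negligible. Also
$y_{i,l+1}=\Delta y_{i,l}+\bar Hy_{i,l}$. Since $\|\Delta\|\le2$, the bound $\|\Delta^4\|\le1/16$ implies
$\|\Delta^l\|\le64\cdot2^{-l}$ for all $l$, and hence
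\[
\|y_{i,l}\|\le64\cdot2^{-l}\|\Delta u_i\|+64\sum_{j<l}\|\bar Hy_{i,j}\| .
\]
We always have $\|u_k'-u_k\|\le2$. Consequently
\[
\|u_k'-u_k\|\le64\sum_{i<k}2^{-(k-1-i)}\|\Delta u_i\|+Z,
\]
where $0\le Z\le2$ and $\Ex Z$ is negligible. By Cauchy--Schwarz,
\[
\|u_k'-u_k\|^2\le2^{14}\sum_{i<k}2^{-(k-1-i)}\|\Delta u_i\|^2+4Z .
\]
Finally, $\Ex[\Delta\mid\cF]=0$ and $\|\bar H'\|\le1$, so
$\Ex\|\Delta u_i\|^2=\Ex\|\bar H'u_i\|^2-\Ex\|\bar Hu_i\|^2\le F(i)-F(i+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
It suffices to treat a fixed seed. Let $S=c_0n\tau\log(1/\xi)$ and
$k_0=\lfloor\frac\tau4\log(1/\xi)\rfloor$. Then $\tau\le k_0\le P$.

\emph{The sequence of partitions.}
Start from the trivial partition $\cF_0$. Repeat the following three stages until at least $S$ moves have
been made: a volley, a strong settling of $U$, and a strong settling of $V$. Then add one stage for each
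side. In it, the side computes its half of the output from the spikes listed so far and projects it onto
the ball of radius $\tau$. It announces the nearest point of a $(1/n)$-net of that ball, and settles
weakly. Let $\tilde x$ be the announced vector, so that $\|\tilde x\|\le2\tau$. Since $\|x\|\le\tau$
always,
\begin{equation}\label{eq:round}
\|\tilde x-x\|\le\|\hat x-x\|+2/n\quad\text{whenever the network fires at most $S$ spikes.}
\end{equation}

We obtain partitions $\cF_0\subset\dots\subset\cF_J$ with $J\le6S/(\delta n)+5$. Choose $c_0$ so small
that $1+2^{17}J\le k_0/2$. The total cost is $O(Pn^{5/4})$, so all the partitions are regular.
Lemma~\ref{lem:step} applies to every stage. For a volley this is Lemma~\ref{lem:volley}. In any other
stage only one side's mean changes, and so $\Delta^2=0$.

\emph{The orbit is unknown beyond $k_0$.}
Let $\omega=P^{42/k_0}$. Then $\omega-1\ge1/P$. Also $\omega\le3/2$, because
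$(\log P)/k_0\le8(1+\log\tau)/\tau$ and $\tau$ is large. Write $F_j$ for the function $F$ of $\cF_j$, and
put
\[
M_j=1+(\omega-1)\sum_{k=0}^{k_0}\omega^kF_j(k).
\]
For $\cF_0$ we have $\bar H=0$, so $M_0=\omega$. Summation by parts gives
$\sum_{i<k_0}\omega^i(F_j(i)-F_j(i+1))\le M_j$. Multiply the inequality of Lemma~\ref{lem:step} by
$\omega^k$ and sum over $k\le k_0$. Using $\omega\sum_{l\ge0}(\omega/2)^l\le6$ and
$(k_0+1)P^{42}\nu\le1$, we get
\[
M_{j+1}\le M_j+(\omega-1)\bigl(6\cdot2^{14}M_j+1\bigr)
\le\bigl(1+2^{17}(\omega-1)\bigr)M_j\le\omega^{2^{17}}M_j .
\]
Hence $M_J\le\omega^{k_0/2}$, and
\begin{equation}\label{eq:front}
F_J(k_0)\le\frac{\omega^{-k_0/2}}{\omega-1}\le P^{-20}.
\end{equation}

\emph{The output misses part of $x$.}
Let
\[
w=\sum_{k=k_0}^{2k_0-1}\rho^kh_k,\qquad \varsigma=\sum_{k=k_0}^{2k_0-1}\rho^{2k}.
\]
Since $\rho\ge e^{-2/\tau}$ and $k_0\ge\tau$, we have $\xi\le\rho^{2k_0}\le e^{-2}$. Therefore
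$\varsigma\ge\xi\tau/4\ge1/P$.

Lemma~\ref{lem:powers} for $\cF_0$ shows that $\Ex|\langle h_0,h_k\rangle|$ is negligible for
$1\le k\le P^2$. As $H$ is orthogonal, $\langle h_j,h_k\rangle=\langle h_0,h_{|k-j|}\rangle$. The terms of
\eqref{eq:orbit} with $k>P^2$ have total norm at most $Pe^{-P}$. So, with probability at least
$1-P^{-6}$, both $\|w\|^2$ and $\langle x,w\rangle$ are within $P^{-2}$ of $\varsigma$, and $\|x\|^2$ is
within $P^{-2}$ of $\tau/(1+\rho)$. This proves the first assertion of the proposition.

Now apply Lemma~\ref{lem:powers} for $\cF_J$, with $Q=\tilde x^T/(2\tau)$ and $b=h_0$. Together
with~\eqref{eq:front} and the monotonicity of $F_J$, it gives
$\Ex|\langle\tilde x,h_k\rangle|\le4\tau P^{-10}$ for $k_0\le k<2k_0$. So
$|\langle\tilde x,w\rangle|\le P^{-2}$ except with probability $4P^{-6}$. With probability at least
$1-5P^{-6}\ge1-P^{-5}$, we conclude that
\[
\|\tilde x-x\|\ge\frac{\langle x-\tilde x,w\rangle}{\|w\|}
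\ge\frac{\varsigma-2P^{-2}}{\sqrt{\varsigma+P^{-2}}}
\ge\frac{\sqrt{\xi\tau}}4>\xi\sqrt\tau+\frac2n .
\]
By~\eqref{eq:round}, on this event the network either fires more than $S$ spikes or has
$\|\hat x-x\|>\xi\sqrt\tau$.
\end{proof}

\end{document}
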